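\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{property}{\textbf{Property}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\vphi}{\boldsymbol{\varphi}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vtau}{\boldsymbol{\tau}}
\newcommand{\vsig}{\boldsymbol{\sigma}}
\newcommand{\mzeta}{\boldsymbol{\zeta}}
\newcommand{\mPhi}{\boldsymbol{\Phi}}
\newcommand{\mLam}{\boldsymbol{\Lambda}}

\begin{document}
\begin{frontmatter}

\title{A Short Stability Proof for Adaptive Control of Euler-Lagrange
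Systems under Time-varying Position Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short proof of the stability theorem for the adaptive
controller of Sankaranarayanan, Satpute, Roy and Nikolakopoulos. The plant is
a fully actuated Euler-Lagrange system with the standard structural
properties, the reference and its first two derivatives are bounded, and the
initial position error lies strictly inside its constraints. One Lyapunov
inequality then yields global existence, uniform ultimate boundedness, the
prescribed position constraints, and a velocity bound of the same exponential
form. The velocity bound depends on the plant and the initial state. An
example shows that it cannot be prescribed independently of the plant, so the
velocity clause of the original theorem is false if read literally.
\end{abstract}

\begin{keyword}
Adaptive control, barrier Lyapunov function, ultimate boundedness
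\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}
Robot arms and many other mechanical systems obey Euler-Lagrange (EL)
equations whose coefficients are poorly known. Adaptive controllers for them
are commonly analyzed through the kinetic energy of a filtered tracking error
(cf. \cite{slotine1987}), with a leakage term keeping the adaptive gains
bounded (cf. \cite{ioannou1984}). These two tools also cover uncertainties
that grow with the state (cf. \cite{roy2020}).

Safe operation further requires the tracking error to stay between given
limits. Established methods for this purpose are funnel control (cf.
\cite{ilchmann2002}) and the Barrier Lyapunov Function (BLF), for fixed (cf.
\cite{tee2009}) or time-varying limits (cf. \cite{tee2011}).

\cite{ssrn2023}, referred to below as SSRN, place a time-varying barrier term
inside the filtered error. Their Theorem 1 states that the closed loop is
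Uniformly Ultimately Bounded (UUB) and respects the constraints. Their proof
bounds the uncertainty by five terms, solves the adaptive laws to find the
sign of the gains, and matches each gain with its own unknown constant. Its
Lyapunov function contains no barrier, and the final step from boundedness to
the constraints is asserted without an argument. No other proof of this
theorem is known to us. The related analyses of \cite{wang2023},
\cite{gupta2026} and \cite{paul2026} concern different controllers.

The proof given here rests on one observation: inside the constraints, a
single one of the five regressors dominates all of the state-dependent
uncertainty, and it dominates the gradient of the barrier as well. With the
controller of SSRN unchanged and no added condition on its design parameters,
the contributions are the following:
\begin{itemize}
\item Under the hypotheses of Section \ref{sec:model}, one unknown gain and
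one Lyapunov inequality give UUB, the position constraints, and an
exponential velocity bound that depends on the plant and the initial state.
\item No bounded velocity envelope chosen independently of the plant is
valid. The velocity clause of SSRN is therefore proved in this corrected
form only.
\end{itemize}
The tools are classical. Adding a position term to the Slotine-Li function
goes back to \cite{spong1990}. The logarithmic barrier is that of
\cite{tee2011}, and its upper estimate is that of \cite{ren2010}; both are
also used by \cite{gupta2026}. Bounding a lumped uncertainty by one unknown
constant times one known function is a design technique of \cite{song2016}
and \cite{zhao2019}, applied here to the analysis of a given controller.

Section \ref{sec:model} states the problem; Section \ref{sec:control} recalls
the controller and bounds the uncertainty; Section \ref{sec:stability} proves
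the theorem; Section \ref{sec:example} contains the example and a comparison
of the proofs, and Section \ref{sec:concl} concludes.

\textbf{Notations:} $\nm{\cdot}$ is the Euclidean or induced matrix norm,
$\lambda_{\min}$ is the least eigenvalue of the symmetric part of a matrix,
and $(\mathbf{u},\mathbf{v})$ is a stacked vector. We write $f\lesssim g$ if
$f\le cg$ for a \emph{constant} $c$. Constants may depend on $n$, the design
parameters, and the bounds on the plant and the reference, but never on time
or on initial data.

\section{System Dynamics and Problem Formulation} \label{sec:model}
The plant is
\begin{equation}
\mM(\vq)\ddot{\vq}+\mC(\vq,\dot{\vq})\dot{\vq}+\mathbf{G}(\vq)
+\mathbf{F}(\dot{\vq})+\mathbf{d}(t)=\vtau, \label{eq:plant}
\end{equation}
with position $\vq\in\mathbb{R}^n$ and input $\vtau\in\mathbb{R}^n$. The
inertia $\mM$ is symmetric and continuously differentiable; the Coriolis,
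gravity and friction terms $\mC,\mathbf{G},\mathbf{F}$ are continuous; the
disturbance $\mathbf{d}$ is measurable. The following hold for all arguments,
with fixed positive bounds.
\begin{property} \label{pro:inertia}
$\underline{m}\mathbf{I}\le\mM\le\overline{m}\mathbf{I}$.
\end{property}
\begin{property} \label{pro:bounds}
$\nm{\mC}\le\overline{c}\nm{\dot{\vq}}$, $\nm{\mathbf{G}}\le\overline{g}$,
$\nm{\mathbf{F}}\le\overline{f}\nm{\dot{\vq}}$ and
$\nm{\mathbf{d}}\le\overline{d}$.
\end{property}
\begin{property} \label{pro:skew}
$\dot{\mM}-2\mC$ is skew symmetric.
\end{property}
\begin{assum} \label{as:unknown}
The controller may use neither $\mM$, $\mC$, $\mathbf{G}$, $\mathbf{F}$,
$\mathbf{d}$ nor the bounds above.
\end{assum}
\begin{assum} \label{as:ref}
The reference $\vq_d$ is smooth, and $\vq_d,\dot{\vq}_d,\ddot{\vq}_d$ are
bounded.
\end{assum}
The components of the error $\ve=\vq-\vq_d$ are constrained by
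\begin{equation}
b_i(t)=(\rho_{0i}-\rho_{ssi})\exp(-\omega_i t)+\rho_{ssi},\quad t\ge0,
\label{eq:bounds}
\end{equation}
where $\rho_{0i}\ge\rho_{ssi}>0$ and $\omega_i\ge0$ are design parameters.
\begin{remark}
This is the setting of SSRN with its tacit conditions written out. In
particular, bounded $\dot{\vq}_d,\ddot{\vq}_d$ are needed there for the
coefficient $K_0$ to have a constant bound, and the initial condition
$\rho_{0i}>e_i(0)$ is to be read as $\rho_{0i}>|e_i(0)|$.
\end{remark}

\textbf{Control Problem:} Show that the controller below makes the closed
loop UUB and preserves the inequalities $|e_i|<b_i$ for all time, and bound
$\dot{\ve}$ by a function of the form \eqref{eq:bounds}.

\section{Control Solution} \label{sec:control}
Let $\zeta_i=1/(b_i^2-e_i^2)$, $\mzeta=\diag\{\zeta_1,\dots,\zeta_n\}$ and
\begin{equation}
\vpsi=\mzeta\ve,\qquad \vs=\dot{\ve}+\mPhi\vpsi,\qquad
\vxi=(\ve,\dot{\ve}). \label{eq:s}
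\end{equation}
SSRN leave $\vxi$ undefined; it is given here the meaning it has in
\cite{roy2020} and \cite{gupta2026}. Their control and adaptive laws are
\begin{align}
\vtau&=-\mLam\vs-\sum_{j=0}^4\hat K_j\chi_j\,\vsig, \label{eq:control}\\
\dot{\hat K}_j&=\nm{\vs}\chi_j-\eta_j\hat K_j,\quad j=0,\dots,4,
\label{eq:adapt}
\end{align}
where $\mPhi,\mLam$ are any positive definite matrices, $\eta_j>0$, and
\begin{gather*}
\chi_0=1,\qquad \chi_1=\nm{\vxi},\qquad \chi_2=\nm{\mzeta}\nm{\vxi},\\
\chi_3=\nm{\mzeta}^2\nm{\vxi},\qquad \chi_4=\nm{\mzeta}^2\nm{\vxi}^3.
\end{gather*}
Here $\vsig=\vs/\nm{\vs}$ for $\vs\ne\mathbf{0}$, while $\vsig$ ranges over
the closed unit ball for $\vs=\mathbf{0}$. In both cases
$\vs^T\vsig=\nm{\vs}$.

The closed loop is thus a differential inclusion on
\[
\mathcal{D}=\{(t,\ve,\dot{\ve},\hat{\vK}):t\ge0,\ |e_i|<b_i(t)
\text{ for all } i\},
\]
where $\hat{\vK}=(\hat K_0,\dots,\hat K_4)$. Its right-hand side has nonempty
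compact convex values, and is measurable in $t$, upper semicontinuous in the
state, and bounded on compact subsets of $\mathcal{D}$. For such inclusions,
each point of $\mathcal{D}$ starts a maximal, locally absolutely continuous
solution on some interval $[t_0,T)$, and a maximal solution with $T<\infty$
stays in no compact subset of $\mathcal{D}$ (cf. \cite{filippov1988}, \S7).

Differentiating \eqref{eq:s} and using \eqref{eq:plant} gives
\begin{align}
\mM\dot{\vs}&=\vtau-\mC\vs+\vphi, \label{eq:loop}\\
\vphi&=\mM(\mPhi\dot{\vpsi}-\ddot{\vq}_d)+\mC(\mPhi\vpsi-\dot{\vq}_d)
-\mathbf{G}-\mathbf{F}-\mathbf{d}, \nonumber\\
\dot\psi_i&=\zeta_i^2\big((b_i^2+e_i^2)\dot e_i-2b_i\dot b_ie_i\big).
\nonumber
\end{align}
On $\mathcal{D}$, the quantities $e_i,b_i,\dot b_i$ are bounded, and
$\zeta_i\ge\rho_{0i}^{-2}$ gives
$\nm{\vxi}\lesssim\nm{\mzeta}\nm{\vxi}\lesssim\chi_3$. Hence each of
$\nm{\dot{\ve}}$, $\nm{\vpsi}$, $\nm{\dot{\ve}}\nm{\vpsi}$ and
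$\nm{\dot{\vpsi}}$ is $\lesssim\chi_3$. Since
$\nm{\dot{\vq}}\lesssim1+\nm{\dot{\ve}}$, Properties
\ref{pro:inertia}-\ref{pro:bounds} imply
$\nm{\vphi}\lesssim\nm{\dot{\vpsi}}+(1+\nm{\dot{\ve}})(1+\nm{\vpsi})$.
Therefore, for some constant $K$,
\begin{equation}
\nm{\vphi}+\nm{\vpsi}\le K(1+\chi_3)\quad\text{on }\mathcal{D}.
\label{eq:key}
\end{equation}
\begin{remark}
The bound \eqref{eq:key} holds for arbitrarily large velocities and
arbitrarily close to the constraints. No a priori bound on the uncertainty is
involved.
\end{remark}

\section{Closed-Loop Stability Analysis} \label{sec:stability}
\begin{theorem} \label{th:main}
Let Properties \ref{pro:inertia}-\ref{pro:skew} and Assumptions
\ref{as:unknown}-\ref{as:ref} hold, apply
\eqref{eq:control}-\eqref{eq:adapt} to \eqref{eq:plant}, and put
$\vz=(\ve,\dot{\ve},\vs,\hat{\vK})$. There are constants $\alpha,R>0$, and
for each $r>0$ a number $R_0\ge R$, with the following property. Every
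maximal solution with $t_0\ge0$, $\nm{\vz(t_0)}\le r$ and
$|e_i(t_0)|<b_i(t_0)$ for all $i$ exists for all $t\ge t_0$ and satisfies
\begin{align}
&\nm{\vz(t)}+\nm{\mzeta(t)}\le b_d(t), \label{eq:main}\\
&b_d(t)\triangleq(R_0-R)\exp(-\alpha(t-t_0))+R. \nonumber
\end{align}
In particular, the closed loop is UUB, and $|e_i(t)|<b_i(t)$ and
$|\dot e_i(t)|<b_d(t)$ for all $i$ and all $t\ge t_0$.
\end{theorem}
\textit{Proof:} Shift one gain only: let $\tilde K_3=\hat K_3-K$, and
$\tilde K_j=\hat K_j$ for $j\ne3$. On $[t_0,T)$, consider $V=E+U$ with
\[
E=\tfrac12\vs^T\mM\vs+\tfrac12\nm{\tilde{\vK}}^2,\qquad
U=\tfrac12\sum_{i=1}^n\ln(b_i^2\zeta_i).
\]
By \eqref{eq:loop} and Property \ref{pro:skew}, the first term of $E$ has
derivative $\vs^T(\vtau+\vphi)$. The terms $\hat K_j\chi_j\nm{\vs}$ coming
from \eqref{eq:control} and \eqref{eq:adapt} cancel. Also,
$\dot U=\sum_i\psi_i(\dot e_i-\dot b_ie_i/b_i)$ and
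$\dot{\ve}=\vs-\mPhi\vpsi$. Thus, almost everywhere,
\begin{align*}
\dot E&=-\vs^T\mLam\vs-\sum_j\eta_j\tilde K_j^2-\eta_3K\tilde K_3
+\vs^T\vphi-K\chi_3\nm{\vs},\\
\dot U&=-\vpsi^T\mPhi\vpsi-\sum_i\psi_i\dot b_i\,e_i/b_i+\vs^T\vpsi.
\end{align*}
By \eqref{eq:key}, $\vs^T(\vphi+\vpsi)-K\chi_3\nm{\vs}\le K\nm{\vs}$. The
remaining terms are a negative definite quadratic form in
$\vx=(\vs,\vpsi,\tilde{\vK})$ and a linear form with bounded coefficients.
Moreover, $b_i^2\zeta_i=1+e_i\psi_i\ge1$ gives
$0\le U\le\frac12\ve^T\vpsi\lesssim\nm{\vpsi}$. Hence
\[
\dot V\le-a\nm{\vx}^2+c\nm{\vx},\qquad V\le c(1+\nm{\vx}^2),
\]
where $a=\min_j\{\lambda_{\min}(\mLam),\lambda_{\min}(\mPhi),\eta_j\}$ and
$c>0$ is a constant. With $\alpha=a/(2c)$, it follows that
\begin{equation}
\dot V+\alpha V\le\frac{c^2}{2a}+\frac a2\triangleq\alpha B.
\label{eq:lyap}
\end{equation}
As $\vpsi=\mPhi^{-1}(\vs-\dot{\ve})$, we have $V(t_0)\le V_r$, where $V_r$ is
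a constant multiple of $1+r^2$. Integrating \eqref{eq:lyap} gives
$V\le B+V_r\theta$, with $\theta=\exp(-\alpha(t-t_0))\in(0,1]$.

Every summand of $V$ is nonnegative, so $b_i^2\zeta_i\le\exp(2V)$ and
$\nm{\vs}^2+\nm{\tilde{\vK}}^2\lesssim V$. Together with
$b_i\ge\rho_{ssi}$, $\nm{\ve}\lesssim1$ and
$\dot{\ve}=\vs-\mPhi\mzeta\ve$, this gives, for a constant $c'$,
\[
\nm{\vz}+\nm{\mzeta}\le c'\exp(2V)\le c'\exp(2B+2V_r\theta).
\]
The last expression is convex in $\theta$. Calling its values at $\theta=0$
and $\theta=1$ respectively $R$ and $R_0$, we obtain \eqref{eq:main} on
$[t_0,T)$. In particular, $\nm{\vz}\le R_0$ and $b_i^2-e_i^2\ge1/R_0$. If $T$
were finite, the solution would stay in a compact subset of $\mathcal{D}$;
hence $T=\infty$. Finally, $\nm{\vz(t)}\le2R$ once
$t-t_0\ge\alpha^{-1}\ln(R_0/R)$, which is UUB (cf. \cite{khalil2002}).
\hfill$\square$

\begin{remark}[One gain suffices]
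The proof uses neither the signs of the gains nor the formulas for $\chi_j$,
$j\ne3$. Setting these four regressors to zero shows that Theorem
\ref{th:main} also holds for the controller
$\vtau=-\mLam\vs-\hat K_3\chi_3\vsig$.
\end{remark}
\begin{remark}
Omitting $U$ and taking $\vx=(\vs,\tilde{\vK})$ gives \eqref{eq:lyap} for $E$
alone. Thus, as in SSRN, $(\vs,\hat{\vK})$ also has a bound that involves no
initial data other than its own.
\end{remark}

\section{Example and Analysis} \label{sec:example}

\subsection{The Velocity Bound}
The theorem of SSRN assigns the bounds \eqref{eq:bounds} to both $\ve$ and
$\dot{\ve}$, whereas its proof refers to separate velocity bounds $b_{di}$
that are never defined. Theorem \ref{th:main} supplies such bounds. The next
result, which is not needed for its proof, shows that they must depend on the
plant.
\begin{proposition} \label{pr:velocity}
Fix the design parameters, $\hat{\vK}(0)$ and $L>0$. Apply
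\eqref{eq:control}-\eqref{eq:adapt} to $\ddot{\vq}+\mathbf{d}=\vtau$, with
$\mathbf{d}=(\delta,0,\dots,0)$ constant, $\vq_d=\mathbf{0}$ and
$\ve(0)=\dot{\ve}(0)=\mathbf{0}$. If $\delta$ is large enough, every maximal
solution has $|\dot e_i(t)|>L$ for some $i$ and $t$.
\end{proposition}
\textit{Proof:} This plant has Properties \ref{pro:inertia}-\ref{pro:skew},
so the solution is global. Let $t_1=\min_i\rho_{ssi}/(2L)$, and suppose that
$|\dot e_i|\le L$ on $[0,t_1]$ for all $i$. Then $|e_i|\le\rho_{ssi}/2$
there, so $\mzeta$, $\vs$ and all $\chi_j$ have bounds independent of
$\delta$. By \eqref{eq:adapt}, so does $\hat{\vK}$. Hence
$\nm{\vtau}\le\overline{\tau}$ on $[0,t_1]$, with $\overline{\tau}$
independent of $\delta$. For $\delta>\overline{\tau}+L/t_1$, this gives
$\dot e_1(t_1)\le(\overline{\tau}-\delta)t_1<-L$, a contradiction.
\hfill$\square$

The choice $L=\max_i\rho_{0i}$ refutes the literal claim $|\dot e_i|<b_i$,
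for every tuning and even with zero initial error.

\subsection{Comparison of the Proofs}
Table \ref{tb:compare} sets the two arguments side by side. Both use
Property \ref{pro:skew} and the cancellation between \eqref{eq:control} and
\eqref{eq:adapt}.

\begin{table}[!h]
\caption{Steps of the two proofs}
\label{tb:compare}
\centering
\begin{tabular}{l c c}
\hline\hline
 & SSRN & This article\\
\hline
Unknown gains to be found & five & one\\
Sign of the gains & derived & not needed\\
Completion of squares & gain by gain & once\\
Auxiliary level-set parameter & used & not needed\\
Constraint satisfaction & asserted & from \eqref{eq:lyap}\\
Global existence & not discussed & from \eqref{eq:lyap}\\
\hline
\end{tabular}
\end{table}

A bound on $\vs=\dot{\ve}+\mPhi\vpsi$ does not bound its two summands
pointwise. Completing the original proof therefore takes a further argument
for the dynamics $\dot{\ve}=-\mPhi\vpsi+\vs$, which are coupled unless
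$\mPhi$ is diagonal. The bound \eqref{eq:key} removes this second stage. The
only cross term created by the barrier is $\vs^T\vpsi$, and it is absorbed
along with the uncertainty, with no weighting of $U$ and no condition
relating $\mLam$ to $\mPhi$.

\section{Conclusions} \label{sec:concl}
For the controller of SSRN, under the standard EL properties and with
admissible reference and initial error, UUB and the time-varying position
constraints follow from one uncertainty bound and one Lyapunov inequality.
The same inequality bounds the velocity error by an exponential envelope,
which cannot be chosen independently of the plant. Four of the five adaptive
gains may be removed without losing these conclusions.

\end{document}
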